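# How Long a Recipe Do Many Cooks Need?

Claude

*Autonomous unpublished manuscript*

## The Memory Cost of Symmetry in Uniform Population Protocols

**Abstract.** We ask: *"How much memory do processes need if none of them may ever hold a rare role?"* Michail and Spirakis measure the *symmetry* of a population protocol by the largest $k$ for which some schedule stabilizes while every present state is held by at least $k$ nodes. They proved that parity protocols with state set $Q$ have symmetry below $2^{|Q|-1}$, which leaves room for linear symmetry with logarithmically many states. We study *uniform* protocols, in which one transition function serves every population size $n$, and we count the states and rules that can occur on $n$ nodes. Let $N$ be the minimum multiplicity of a state in the initial configuration. We prove three results.

1. With $O(\log n)$ bits per node, *every* predicate can be computed with symmetry at least $\lfloor N/200\rfloor$ for large $N$.
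2. For parity, majority, and every semilinear predicate that is not eventually constant, symmetry $\Omega(N)$ *requires* $\Omega(\log n)$ bits, and $\Theta(n)$ rules are necessary and sufficient.
3. For the same predicates, the optimal symmetry is $\Theta(N/\log^{1/\alpha-1}N)$ with $O(n^\alpha)$ rules, for $0<\alpha\le1$. It is $N/2^{\Theta(\log^{1/a}N)}$ with $O(\log^a n)$ states, for $a\ge1$.

**Keywords:** population protocol, symmetry, uniform protocol, space lower bound, parity, majority

## 1 Introduction

One proverb warns that too many cooks spoil the soup, and another promises that many hands make light work. We show that, in a simple distributed system, the length of the recipe decides which of them is right.

Michail and Spirakis [13] identify the *role* of a node in a population protocol with its state. They ask how many nodes can share each role throughout a computation, when a parallel scheduler tries to keep that number high. Correctness is still required under every fair schedule. This *symmetry* is at most $N=N_{min}$, the minimum multiplicity of an initial state. They achieve symmetry $\Theta(N)$ for thresholds with positive coefficients, and any constant symmetry for majority. Their impossibility theorem says that a parity protocol with a finite state set $Q$ has symmetry below $2^{|Q|-1}$.

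How far does this impossibility extend when memory may grow with the population? The shape of the bound suggests that about $\log n$ states, or $\log\log n$ bits, might remove it. We show that uniform protocols need exponentially more: linear symmetry for parity takes $\Theta(\log n)$ bits. With that much memory, every predicate has linear symmetry.

We also determine what happens below this threshold. The table applies to parity, majority, and every other semilinear predicate that is not eventually constant. As in [13], symmetry is achieved for all large $N$, and upper bounds hold for infinitely many $N$.

| Budget of a uniform protocol on $n$ nodes | Optimal symmetry |
|---|---|
| $O(\log n)$ states | $N^{1-\eta}$ for any fixed $\eta>0$, but not $N^{1-o(1)}$ |
| $O(\log^a n)$ states, $a\ge1$ | $N/2^{\Theta(\log^{1/a}N)}$ |
| $O(n^\alpha)$ rules, $0<\alpha\le1$ | $\Theta(N/\log^{1/\alpha-1}N)$ |

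### 1.1 Our Approach

The negative results come from a *shrinking* argument. If an execution on $n$ nodes has symmetry $k$, then the first $h$ distinct rules that it uses can all be triggered on only $3hn/k$ nodes. Separately, we show that distinguishing two neighboring inputs with symmetry $k$ takes $\Omega(\log k)$ distinct rules. Highly symmetric executions on huge populations therefore force many rules to be usable on small ones.

The positive results use two devices. The first lets a single node work inside a crowd. Before it enters a state, many other nodes enter that state too, and equally many enter a negative copy of it, so that their contributions cancel. Doing this for all $n$ takes unboundedly many states, which small populations must be unable to reach. The second device is a *gate* that provides this protection. A suitable large group passes through it symmetrically, while a small group loses its members to failed divisibility tests. The gate matches the shrinking argument up to constant factors.

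Section 2 fixes the model. Section 3 gives the protocols, and Section 4 proves the negative results and derives the table. Section 5 lists open questions. Two routine proofs appear in Appendix A.

### 1.2 Further Related Work

Finite population protocols compute exactly the semilinear predicates [3, 5]. The power of growing memory is studied in [8, 9], and we count states as in [9]. Trade-offs between memory and *time* appear in [1]. We know of no earlier trade-off between growing memory and the symmetry of [13].

Belleville, Doty, and Soloveichik [6] prove linear time lower bounds for finite protocols whose predicates are not eventually constant. We borrow their use of nearby dense inputs with different answers. Doty and Eftekhari [10] exploit uniformity by reproducing the behavior of small populations in large ones. Our shrinking argument goes in the opposite direction.

Several of our other tools are known. Lemma 6 adapts the forward and backward firing argument for continuous Petri nets [11]. The elimination of nondeterministic rules goes back to [2], although we need a version that preserves symmetry and size. Splitting and merging powers of two is used in [7], and a slow but safe backup protocol is used in [4]. Spreading one unit over many nodes is the idea behind the majority protocol of [13].

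## 2 Preliminaries

A *uniform protocol* $\mathcal A$ has a finite input alphabet $X$, a countable state set $Q$, an input map $X\to Q$, an output map $Q\to\{0,1\}$, and a transition function $\delta:Q^2\to Q^2$. None of these depends on the number $n\ge2$ of nodes.

A *rule* is a transition $\tau:(a,b)\to(a',b')$ with $(a',b')\ne(a,b)$. We write $\mathrm{pre}(\tau)$ and $\mathrm{post}(\tau)$ for its two sides, viewed as multisets. Inputs are vectors $x\in\mathbb N^X$ of size $|x|=n$, and $e_\sigma$ is the unit vector of $\sigma\in X$. Configurations are finite multisets of states. In each step, the scheduler selects disjoint ordered pairs of nodes, which interact simultaneously. Reachability is written $\rightsquigarrow$. Logarithms are binary.

**Definition 1.** $S(n)$ is the number of states, and $R(n)$ the number of rules, that occur in some execution on at most $n$ nodes. Both must be finite for every $n$. The protocol uses $\lceil\log S(n)\rceil$ *bits*.

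Clearly $S(n)\le|X|+2R(n)$ and $R(n)\le S(n)^2$.

A configuration is *stable with output $o$* if all nodes have output $o$ in it and in every configuration reachable from it. A protocol *stably computes* $p:\mathbb N^X\to\{0,1\}$ if every configuration reachable on input $x$ can reach a stable one with output $p(x)$. Since reachable sets are finite, this is equivalent to correctness in all fair executions. We use two immediate facts. Executions on disjoint populations can be run side by side, and a sub-configuration of a stable configuration is stable with the same output.

**Definition 2** ([13]). The symmetry $s(c)$ of a configuration is its least positive multiplicity. The symmetry of a finite execution is the least symmetry of its configurations. For an initial configuration $c_0$, let $s(\mathcal A,c_0)$ be the largest symmetry of an execution from $c_0$ to a stable configuration. Finally,
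$$s(\mathcal A,N)=\min\{s(\mathcal A,c_0): c_0\text{ initial},\ s(c_0)=N\}.$$

The negative results concern the following predicates.

**Definition 3.** A predicate $p$ is *sensitive* if, for some $\gamma>0$, infinitely many inputs $x$ satisfy both of the following:

- every nonzero coordinate of $x$ is at least $\gamma|x|$;
- $p(x)\ne p(x+e_\sigma)$ for some $\sigma$ with $x_\sigma>0$.

Parity and majority are sensitive. More generally, call $p$ *eventually constant* if, for each nonempty $Z\subseteq X$, it takes one value on all inputs with support $Z$ whose nonzero coordinates are sufficiently large.

**Proposition 1** (cf. [6]). *A semilinear predicate that is not eventually constant is sensitive.* (See Appendix A.)

We parametrize the trade-off by a *loss function*. This is a nondecreasing $g:[1,\infty)\to[1,\infty)$ with $g(r)\le2^{r/2}$ for all large $r$. The condition $R(r\,g(r))=O(r)$ will correspond to symmetry about $N/g(\log N)$. For example, $g\equiv1$ corresponds to $O(n)$ rules and linear symmetry.

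## 3 Protocols of High Symmetry

This section proves two theorems with one construction.

**Theorem 1.** *Every predicate on a finite alphabet is stably computed by a uniform protocol $\mathcal A$ with $O(\log n)$ bits and $s(\mathcal A,N)\ge\lfloor N/200\rfloor$ for all large $N$.*

**Theorem 2.** *Let $p$ be semilinear and let $g$ be a loss function. Then $p$ is stably computed by a uniform protocol $\mathcal A$ with $R(r\,g(r))=O(r)$ and*
$$s(\mathcal A,N)\ge\left\lfloor\frac{N}{200\,g(\log N)}\right\rfloor\qquad\text{for all large }N.$$

In Theorem 1, the transition function is computable and only the output map depends on the predicate. That map is computable whenever the predicate is decidable.

### 3.1 Hiding an Interaction

A *choice protocol* may list finitely many rules for each ordered pair of states, and the scheduler picks one. Stability, stable computation, $S$, and $R$ are defined as before. For $k\ge2$, a *$k$-move* is one of the following.

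- A *bulk move* applies one rule to at least $k$ disjoint pairs. Among the remaining nodes, each state must be absent or held by at least $k$ nodes.
- A *hidden move* applies a rule to a single pair. The configuration must have symmetry at least $k$, and each state on either side of the rule must be held by at least $4k$ nodes.

**Lemma 1.** *If a choice protocol $\mathcal B$ stably computes $p$, then so does a uniform protocol $\mathcal A$ with the same initial configurations and $R_{\mathcal A}\le3R_{\mathcal B}$. Moreover, $s(\mathcal A,c_0)\ge k$ whenever $s(c_0)\ge k\ge2$ and $\mathcal B$ can go from $c_0$ to a stable configuration by $k$-moves.* (See Appendix A.)

**Observation 1.** Consider a rule $(a,b)\to(a,b')$ with $a\ne b$, and a configuration of symmetry at least $k$ with at least $3k$ nodes in $a$. Then bulk moves can convert every $b$ to $b'$. It suffices to divide the nodes in $b$ into batches with sizes in $[k,2k)$ and convert one batch at a time.

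### 3.2 Certifying a Large Population

The *test* $T_j$, for $j\ge1$, has states $u_0,\dots,u_j$. Its entry is $u_0$ and its exit is $u_j$. Writing $u_{j+1}=u_j$, its rules are
$$(u_a,u_a)\to(u_{a+1},u_{a+2}),\qquad 0\le a<j.$$

Suppose that $v$ nodes enter and all of them reach the exit. If rule $a$ is applied $\phi_a$ times, then $2\phi_0=v$, $2\phi_1=\phi_0$, and $2\phi_a=\phi_{a-1}+\phi_{a-2}$ for $a\ge2$. Hence
$$\phi_a=\frac v3\left(1-\left(-\tfrac12\right)^{a+1}\right)\in\left[\frac v4,\frac v2\right].$$
This is $v/2^{a+1}$ times an odd integer. Since $\phi_{j-1}$ is an integer, $2^j$ divides $v$.

Conversely, suppose that $2^j\mid v$ and $v\ge4k$. Apply rule $a$ to $\phi_a$ pairs, for $a=0,\dots,j-1$ in turn. For $a\ge1$, the nodes of the test that do not take part are the $\phi_{a-1}\ge k$ nodes in $u_{a+1}$. So all $v$ nodes reach the exit by bulk moves.

Let $\nu(v)$ be the exponent of $2$ in $v$. *Sieve $i$* consists of fresh copies of $T_{\nu(v)+1}$ for $v=2^i-1,2^i-2,\dots,1$, in that order. The exit of each test is the entry of the next. The sieve has $\sum_{1\le v<2^i}(\nu(v)+1)<2^{i+1}$ rules.

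Given a loss function $g$, put $d_0=0$ and $d_i=\lceil\log g(2^i)\rceil$ for $i\ge1$. The *gate* is an infinite chain of stages. Stage $i\ge1$ leads from a state $\kappa_{i-1}$ to a state $\kappa_i$. It consists of $d_i-d_{i-1}$ successive *halvings*, followed by sieve $i$. A halving is a rule $(u,u)\to(u',\omega)$, where $u'$ is the next state of the chain and $\omega$ is a common waste state.

**Lemma 2.** *For every $i\ge1$, the following hold.*

1. *The first $i$ stages have $O(2^i)$ states and rules.*
2. *If fewer than $2^{i+d_i}$ nodes start in $\kappa_0$, then none reaches $\kappa_i$, even if nodes may leave the gate at any time.*
3. *If $v\ge4k$ and $2^i\mid v$, then bulk moves take $2^{d_i}v$ nodes in $\kappa_0$ to $v$ nodes in $\kappa_i$, with the rest in $\omega$.*

*Proof.* Part 1 follows from the size of the sieves and $d_i=O(2^i)$.

For part 2, the halvings let at most $2^i-1$ nodes ever enter sieve $i$. Suppose that at most $v$ nodes ever enter the test indexed by $v$. Then at most $v-1$ reach its exit, because $2^{\nu(v)+1}\nmid v$. By downward induction on $v$, no node reaches the last exit.

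For part 3, take the whole surviving group through each halving and test in order. Its size is always a multiple of $v$, so it passes every test by bulk moves. The count of $\omega$ is always zero or at least $v$. ∎

### 3.3 A General Protocol

For a finite $P\subseteq\mathbb N^X\setminus\{0\}$, let $P^*$ be the set of its nonnegative integer combinations. A *pattern* is a pair $\ell=(b,P)$, with $b\in\mathbb N^X$, such that $p$ has a constant value $o_\ell$ on $b+P^*$. We need finite families of patterns $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ and a *backup* protocol that stably computes $p$.

*For Theorem 2*, both $p^{-1}(0)$ and $p^{-1}(1)$ are semilinear [12]. Hence one finite family of patterns covers $\mathbb N^X$, and we use it for every $\mathcal L_i$. The backup is any finite protocol for $p$ [3].

*For Theorem 1*, take $g\equiv1$ and $\mathcal L_i=\{(b,\emptyset):|b|\le4^i\}$. In the backup, a node with input $\sigma$ starts in $(e_\sigma,e_\sigma)$. The transitions are
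$$((a,m),(a',m'))\to((a+a',m''),(0,m'')),$$
where $m''$ is the coordinatewise maximum of $m$, $m'$, and $a+a'$. The output of $(a,m)$ is $p(m)$. The first components always sum to the input $x$, and the second never exceed $x$. One can always gather $x$ in one node and then set every second component to $x$. So this backup is correct, and it has $n^{O(1)}$ states.

A state of our protocol is a pair $(\sigma,\text{mode})$, where $\sigma$ is the node's input and never changes. The nodes with input $\sigma$ form *class $\sigma$*. The initial mode is $\kappa_0$. There are four kinds of modes.

- The states of the gate.
- For each $i\ge1$ and $\ell=(b,P)\in\mathcal L_i$, the private modes of *workshop* $(i,\ell)$. These are *vectors* $[a]$ with $a\in\mathbb N^X$ and $|a|\le\max(\{2,|b|\}\cup\{|v|:v\in P\})$, and *shares* $w_j$ for $0\le j\le2^{i+1}$. Each such mode $u$, except the *blank* $[0]$, also has a negative copy $\bar u$.
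- For each pattern $\ell$, the *sealed* modes $z_\ell$ and $\hat w_{\ell,j}$, $j\ge0$. These do not depend on $i$.
- The states of the backup.

Gate and workshop modes are called *open* and have output $0$. The sealed modes of $\ell$ have output $o_\ell$. Backup states keep their outputs.

---

**Protocol 1** *Pad-and-Seal*

Include the rules of the gate and of the backup. For each workshop $(i,\ell)$, include the rules below whenever the modes named exist. Here $[e]$ means $[e_\sigma]$ for the node's own input $\sigma$.

| | Name | Rules |
|---|---|---|
| 1 | enter | $(\kappa_i,\kappa_i)\to([e],[e])$, and $([e_\rho],u)\to([e_\rho],[e])$ for $\rho\in X$, $u\in\{\kappa_0,\omega\}$ |
| 2 | transfer | $([a],[a'+e_\rho])\to([a+e_\rho],[a'])$ for $\rho\in X$ |
| 3 | discard | $([v],[0])\to([0],[0])$ for $v\in P$ |
| 4 | mint | $([b],[0])\to(w_0,[0])$ |
| 5 | split | $(w_j,[0])\to(w_{j+1},w_{j+1})$ |
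| 6 | pad | $([0],[0])\to(u,\bar u)$ and $(u,\bar u)\to([0],[0])$ |
| 7 | seal | $(w_j,[0])\to(\hat w_{\ell,j},z_\ell)$ and $(z_\ell,[0])\to(z_\ell,z_\ell)$ |
| 8 | merge | $(\hat w_{\ell,j+1},\hat w_{\ell,j+1})\to(\hat w_{\ell,j},z_\ell)$ |

An *alarm* sends both interacting nodes to the initial backup states for their inputs. The following pairs of modes may raise an alarm:

- $(\kappa_0,\kappa_0)$;
- the right-hand side of any gate rule or any rule of types 1–6;
- $(z_\ell,u)$, for any pattern $\ell$ and any open mode $u$;
- $(\hat w_{\ell,0},\hat w_{\ell',0})$, for any patterns $\ell,\ell'$, equal or not.

A backup node that meets a node outside the backup sends it to its initial backup state, without changing its own state.

---

**Lemma 3.** *In the setting of Theorem 2, Protocol 1 has $R(r\,g(r))=O(r)$. In the setting of Theorem 1, it has $R(n)=n^{O(1)}$. In both settings it stably computes $p$.*

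*Proof.* **Size.** Let $n\le r\,g(r)$, and choose $i$ with $r<2^i\le2r$. Then $n<2^{i+d_i}$, so $\kappa_i$ is unreachable. Apart from the backup, only the following can occur: the first $i$ stages, the workshops $(i',\ell)$ with $i'<i$, and the sealed modes with $\ell\in\mathcal L_i$ and $j\le2^i$.

For Theorem 2, there are $O(1)$ patterns, and workshop $(i',\ell)$ has $O(2^{i'})$ modes and rules of types 1–7. Together with the gate and the merge rules, this gives $O(2^i)$ modes and rules. Every other usable rule is of one of two kinds. It is an alarm on the right-hand side of a rule just counted, or it involves one of $O(1)$ fixed modes: $\kappa_0$, some $z_\ell$, some $\hat w_{\ell,0}$, or a backup state. Input symbols cost a constant factor, so $R(n)=O(2^i)=O(r)$.

For Theorem 1, take $r=n$. Every vector that occurs has size at most $4n^2$, so there are $n^{O(|X|)}$ modes and rules.

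**Correctness.** After an alarm, all nodes can be sent to the backup. Regarding late arrivals as nodes that have been idle, we obtain a configuration reachable in the backup on the same input. A correct stable configuration is then reachable.

It remains to consider a configuration $c$, reached without an alarm, from which no alarm can ever be raised. We show that $c$ is stable with the correct output.

First, every node of $c$ is sealed. Suppose that some node is open. If any $z_\ell$ is present, an alarm is possible. Otherwise no rule of type 7 or 8 has ever been applied, since $z_\ell$ persists. Then either $c$ is initial, or the last rule applied was a gate rule or had type 1–6, and its right-hand side is still present. Either way an alarm is possible.

Next, give $[a]$ *content* $a$, and give $w_j$ and $\hat w_{\ell,j}$ *weight* $2^{-j}$. A negative copy $\bar u$ has the opposite content and weight of $u$. All other contents and weights are zero. For $\ell=(b,P)$, consider the nodes in the workshops and sealed modes of $\ell$. Let $x_\ell$ be their input vector, $G_\ell$ their total content, and $W_\ell$ their total weight. Each of rules 1–8 preserves
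$$W_\ell\in\mathbb Z,\qquad x_\ell-G_\ell-W_\ell\,b\in P^*.\tag{1}$$

In $c$, every $G_\ell$ is zero. If $\ell$ has any nodes, then $W_\ell>0$. Indeed, its first sealing created a sealed share, and merging preserves the sealed weight.

Merge until no merge is possible. For each $\ell$ and $j\ge1$, at most one node remains in $\hat w_{\ell,j}$. For fixed $\ell$, these nodes weigh less than $1$ in total, so by integrality there are none. Thus exactly $W_\ell$ nodes are in $\hat w_{\ell,0}$. Since no alarm is possible, $\sum_\ell W_\ell=1$.

Hence all nodes belong to one pattern $\ell$, and (1) gives $x\in b+P^*$. All outputs in $c$ equal $o_\ell=p(x)$. Only merges can follow, so $c$ is stable. ∎

**Lemma 4.** *Let $x$ be an input with least nonzero coordinate $N$ and most frequent symbol $\sigma^*$. Suppose that $x\in b+P^*$ for some $\ell=(b,P)\in\mathcal L_i$, and that*
$$2\le k\le N/200,\qquad 2^{i+1}\ge\log N,\qquad 2^{d_i}(4k+2^i)\le x_{\sigma^*}/2.$$
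*Then Protocol 1 can reach a stable configuration on input $x$ by $k$-moves.*

*Proof.* The schedule has five phases. Only nonempty classes are considered.

*Entering.* Let $v$ be the least multiple of $2^i$ with $v\ge4k$. Use Lemma 2 to send $2^{d_i}v$ nodes of class $\sigma^*$ through the first $i$ stages. At least half of that class stays in $\kappa_0$. One bulk move takes all $v$ nodes in $\kappa_i$ into workshop $(i,\ell)$. By Observation 1, they can recruit everyone else. Now every node of class $\sigma$ has mode $[e_\sigma]$.

*Making blanks.* In each class $\sigma$, apply $([e_\sigma],[e_\sigma])\to([2e_\sigma],[0])$ to $\lfloor x_\sigma/4\rfloor$ pairs. This bulk move gives the class at least $50k$ blanks. Call the other nodes *donors*. Their contents sum to $x$.

To *place a pad* on a state $(\sigma,u)$, turn $4k$ pairs of blanks of class $\sigma$ into $(u,\bar u)$. To *remove* the pad, reverse this. At most four pads will exist in a class at once, and fewer than $12k$ further blanks will be in use. So each class keeps more than $4k$ blanks until the final conversion, and placing a pad is a bulk move. Removing a pad is a bulk move if the number of nodes in $(\sigma,u)$ outside it is zero or at least $k$. Two pads may lie on the same state.

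*Collecting.* Place pads on $(\sigma,[e_\sigma])$ and $(\sigma,[2e_\sigma])$ for every $\sigma$. Write $x=v_1+\dots+v_h+b$ with all $v_j\in P$. Choose one blank of class $\sigma^*$ as the *collector*. It draws the units of $v_1$ from the donors one at a time, and then discards $v_1$. It does the same for $v_2,\dots,v_h$. Finally it draws $b$ and mints $w_0$.

Before each of these moves, place a pad on the collector's next state. After the move, remove the pad placed for its previous state. Blanks need no pad. Every state involved then has at least $4k$ nodes, so the collector's moves are hidden moves. Each removal is a bulk move, since the state either becomes empty or still carries a donor pad. At the end all donors are blank, and we remove their pads.

*Splitting.* Choose $J$ with $3k\le2^J<6k$. Then $J\le\log N\le2^{i+1}$, so the mode $w_J$ exists. Working in class $\sigma^*$, do the following for $j=0,\dots,J-1$. Place a pad on $w_{j+1}$, split each of the $2^j$ shares $w_j$ outside the pad by a hidden move, and remove the pad on $w_j$. This leaves $2^J\ge k$ nodes in $w_J$ outside its pad, so that pad can be removed too.

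*Sealing.* One bulk move seals all $2^J$ shares and creates $2^J\ge3k$ nodes in $(\sigma^*,z_\ell)$. By Observation 1, these can convert all remaining blanks to $z_\ell$.

Now all nodes are sealed with pattern $\ell$, and the total weight is $1$. Merging cannot produce two nodes in $\hat w_{\ell,0}$, so no alarm is possible. The configuration is stable. ∎

*Proof of Theorem 1.* Let $k=\lfloor N/200\rfloor$, and let $i$ be least with $4^i\ge n$. Then $(x,\emptyset)\in\mathcal L_i$ and $2^{i+1}\ge\log N$. Also $d_i=0$, and for large $N$,
$$4k+2^i\le x_{\sigma^*}/50+2\sqrt{|X|\,x_{\sigma^*}}\le x_{\sigma^*}/2.$$
Apply Lemmas 3, 4, and 1. ∎

*Proof of Theorem 2.* Let $k=\lfloor N/(200\,g(\log N))\rfloor$, and choose $i$ with $2^i\le\log N<2^{i+1}$. For large $N$ we have $2^{d_i}\le2g(\log N)\le2\sqrt N$. Hence $k\ge2$ and
$$2^{d_i}(4k+2^i)\le N/25+2\sqrt N\log N\le N/2.$$
Apply Lemmas 3, 4, and 1. ∎

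## 4 Predicates That Need Memory

Throughout this section, $\mathcal A$ is an arbitrary uniform protocol. No computability assumption is made.

### 4.1 Symmetric Executions Can Be Shrunk

**Lemma 5.** *Suppose that an execution from an initial configuration on $n$ nodes has symmetry at least $k$.*

1. *If it applies at least $h$ distinct rules, then $R(3hn/k)\ge h$.*
2. *If it visits at least $h$ distinct states, then $S(3h^2n/k)\ge h$.*

The idea is to superpose $h$ fractional copies of the execution, each scaled by $2/k$. Copy $j$ stops just before the $j$th rule is first used. The nodes that it leaves behind pay for all later rounding of that rule, however long the execution is.

*Proof.* Write the execution as $c_0,c_1,\dots$, where step $t$ leads from $c_t$ to $c_{t+1}$. Let $\tau_1,\dots,\tau_h$ be the first $h$ distinct rules, first applied in steps $t_1\le\dots\le t_h$. No other rule is applied before step $t_h$. The states on the left of $\tau_j$ are present in $c_{t_j}$, so
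$$\tfrac2k\,c_{t_j}\ge\mathrm{pre}(\tau_j).\tag{2}$$

Let $F_j(t)$ count the applications of $\tau_j$ before step $t$. Define
$$\Phi_j(t)=\frac2k\sum_{i=1}^hF_j(\min\{t,t_i\}),\qquad
Y_j(t)=\begin{cases}0&\text{if }t\le t_j,\\ \lfloor\Phi_j(t)\rfloor+1&\text{if }t>t_j.\end{cases}$$
Each $Y_j$ is integral and nondecreasing. We have $\Phi_j(t)\le Y_j(t)\le\Phi_j(t)+1$, and $Y_j(t)=\Phi_j(t)=0$ for $t\le t_j$.

Let $c'_0=\lceil2hc_0/k\rceil$, rounded coordinatewise. This is an initial configuration. Since $c_0$ contains at most $n/k$ distinct states, $|c_0'|\le3hn/k$.

Starting from $c_0'$, apply $\tau_j$ exactly $Y_j(t+1)-Y_j(t)$ times in step $t$, for $t=0,\dots,t_h$. Empty steps are skipped. We check by induction that enough nodes are available. After setting aside the nodes needed in step $t$, what remains is
$$c_0'+\sum_jY_j(t)\,\mathrm{post}(\tau_j)-\sum_jY_j(t+1)\,\mathrm{pre}(\tau_j).$$
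Coordinatewise, this is at least
$$\frac2k\sum_{i=1}^hD_i-\sum_{j:\,t_j\le t}\mathrm{pre}(\tau_j),\tag{3}$$
where
$$D_i=c_0+\sum_jF_j(\min\{t,t_i\})\,\mathrm{post}(\tau_j)-\sum_jF_j(\min\{t+1,t_i\})\,\mathrm{pre}(\tau_j).$$

If $t_i>t$, then $D_i$ counts the nodes of $c_t$ that apply no rule in step $t$, so $D_i\ge0$. If $t_i\le t$, then $D_i=c_{t_i}$. By (2), the vector (3) is therefore nonnegative. The new execution is valid, and it applies every $\tau_j$. This proves part 1.

For part 2, the claim is immediate if $c_0$ contains at least $h$ states. Otherwise, stop after the first step by which at least $h$ states have appeared. The rules used so far have left-hand sides among fewer than $h$ states, so there are fewer than $h^2$ of them. Apply the construction to exactly these rules. The resulting execution visits all the states seen so far. ∎

### 4.2 Symmetric Executions Visit Many States

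The parity theorem of [13] bounds symmetry in terms of all the states of a protocol. Here $Q$ may be infinite, so we need a bound in terms of the states actually visited.

**Lemma 6.** *Let $\mathcal A$ stably compute $p$, and suppose that $x_\sigma>0$ and $p(x)\ne p(x+e_\sigma)$. Take executions $\pi_0$ on $x$ and $\pi_1$ on $x+e_\sigma$ that end in stable configurations and have symmetry at least $k$. If together they visit $m$ states, then $k<2^{23m}$.*

*Proof.* Suppose that $k\ge2^{23m}$. We construct one initial configuration that can stabilize to both outputs.

Let $\pi_0$ lead from $c$ to $f_0$, and $\pi_1$ from $c+e$ to $f_1$. Here $e$ is the unit vector of a state present in $c$. Let $A_i$ have one column $\mathrm{post}(\tau)-\mathrm{pre}(\tau)$ for each of the at most $m^2$ rules of $\pi_i$.

*Removing the extra node.* Consider the cone of nonnegative solutions $(y,\mu,F_0,F_1,h_0,h_1)$ of
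$$y+A_0F_0=h_0,\qquad y+\mu e+A_1F_1=h_1,$$
where $y$ is indexed by the states of $c$, and $h_i$ by the states of $f_i$. There are $2m$ equations and at most $6m^2$ variables. Every column of the system has Euclidean norm at most $\sqrt8$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with entries at most $\Delta=8^m$.

The two executions give a solution $\xi$ with $y=c$, $\mu=1$, and $h_i=f_i$, in which $F_i$ counts rule applications. By Carathéodory's theorem, $\xi$ is a positive combination of at most $6m^2$ generators. Those with $\mu\ge1$ have coefficients summing to at most $1$. So they contribute at most $\Delta$ to any coordinate.

Add up the other generators of the combination, each with coefficient $1$. The result is an integer solution $(y,0,F_0,F_1,h_0,h_1)$ with entries at most $B=6m^2\Delta$. It is positive wherever $\xi$ exceeds $\Delta$.

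Call a rule *heavy* in $\pi_i$ if it is applied there more than $\Delta$ times. Then $F_i\ge1$ on heavy rules. Since $k>\Delta$, the vector $y$ has the same support as $c$, and $h_i$ has the same support as $f_i$.

*Producing and absorbing all states.* Fix $i\in\{0,1\}$. When a non-initial state first appears in $\pi_i$, at least $k$ nodes enter it in one step. Some rule producing it is applied at least $k/(2m^2)>\Delta$ times in that step. This rule is heavy, and the states on its left appeared earlier.

Order the non-initial states by first appearance. We claim that $3^jy$ can reach a configuration containing the initial states and the first $j$ others, using fewer than $3^j$ applications of heavy rules. This is clear for $j=0$. For the next $j$, run three copies of the previous execution and apply the next heavy rule once. At least one copy of every earlier state survives, which proves the claim.

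Put $M=3^m$. Adding idle copies of $y$, we get $My\rightsquigarrow u$, where $u$ contains every state of $\pi_i$. The same argument applies to the reversed execution with the reversed rules. It gives $w\rightsquigarrow Mh_i$, where $w$ also contains every state of $\pi_i$. Let $G$ and $G'$ be the vectors of rule counts of these two executions. Both are at most $MF_i$.

*Joining the two ends.* Put
$$H=2MF_i-G-G'\ge0,\qquad u'=u+My,\qquad w'=w+Mh_i.$$
Then
$$A_iH=2M(h_i-y)-(u-My)-(Mh_i-w)=w'-u'.$$
Applying all the rules counted by $H$ takes at most $L=4Mm^2B$ nodes. For $0\le j<L$, the configuration $(L-j)u'+jw'$ has at least $L$ nodes in every state of $\pi_i$. So $H$ can be applied to it in one step. It follows that
$$2ML\,y\rightsquigarrow Lu'\rightsquigarrow Lw'\rightsquigarrow2ML\,h_i.$$

The entries of the last configuration are at most
$$2MLB=288\,m^6\,576^m\le2^{23m}\le k.$$
It is therefore a sub-configuration of $f_i$, and it is stable with the same output. This holds for both $i=0$ and $i=1$. The initial configuration $2ML\,y$ can thus stabilize to both outputs, a contradiction. ∎

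### 4.3 The Trade-off

**Theorem 3.** *Let a uniform protocol $\mathcal A$ stably compute a sensitive predicate, and let $g$ be a loss function.*

1. *If $s(\mathcal A,N)=\Omega(N)$, then $R(n)=\Omega(n)$ and $S(n)=\Omega(\sqrt n)$.*
2. *If $R(r\,g(r))=O(r)$, then for some $\beta>0$ and infinitely many $N$, we have $s(\mathcal A,N)=O(N/g(\beta\log N))$.*
3. *If $S(r\,g(r))=O(r)$, then for some $\beta>0$ and infinitely many $N$, we have $s(\mathcal A,N)=O(N\log N/g(\beta\log N))$.*

*Proof.* Take a large pair $x,x+e_\sigma$ from Definition 3, and put $n=|x|+1$. Let $k$ be the smaller of the symmetries of $\mathcal A$ on the two inputs. Let $N$ be the initial symmetry of an input attaining it. Then
$$s(\mathcal A,N)\le k,\qquad n\le2N/\gamma,$$
and $N$ tends to infinity with the pair.

Suppose first that $k\ge\sqrt N$. By Lemma 6, one of the two optimal executions visits more than $(\log N)/92$ states. At most $|X|$ of them are initial, and each rule introduces at most two. For large $N$, this execution therefore has at least $(\log N)/200$ distinct states and at least that many distinct rules. Lemma 5 gives
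$$R(3hn/k)\ge h\quad\text{and}\quad S(3h^2n/k)\ge h\qquad\text{for all integers }1\le h\le\tfrac{\log N}{200}.\tag{4}$$

For part 1, all large pairs have $k\ge\sqrt N$ and $n/k\le C$ for a constant $C$. Letting the pair grow in (4) gives $R(3Ch)\ge h$ for every $h$. The bound on $S$ follows from $R\le S^2$.

For part 2, choose $K\ge1$ with $R(r\,g(r))\le Kr$ for all $r\ge1$. Put $\beta=1/(400K)$ and $r=\beta\log N$. If $k<\sqrt N$, we are done, because $g(r)\le\sqrt N$ for large $N$. Otherwise, use (4) with $h=\lfloor Kr\rfloor+1\le2Kr$. Since $h>R(r\,g(r))$ and $R$ is nondecreasing, $3hn/k>r\,g(r)$. Hence $k<6Kn/g(r)$.

For part 3, the same argument with $S$ gives $3h^2n/k>r\,g(r)$. Hence $k<12K^2rn/g(r)$. ∎

**Corollary 1.** *Let $p$ be a semilinear predicate that is not eventually constant, such as parity or majority. The following hold for uniform protocols that stably compute $p$. Symmetry is achieved for all large $N$, and upper bounds hold for infinitely many $N$.*

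1. *For symmetry $\Omega(N)$, $\Theta(n)$ rules and $\Theta(\log n)$ bits are necessary and sufficient.*
2. *For $0<\alpha\le1$, the optimal symmetry with $O(n^\alpha)$ rules is $\Theta(N/\log^{1/\alpha-1}N)$.*
3. *Let $a\ge1$. For every $\eta>0$, some protocol with $O(\log^an)$ states has symmetry $\Omega(N/2^{\eta\log^{1/a}N})$. Every protocol with $O(\log^an)$ states has symmetry $O(N/2^{\eta\log^{1/a}N})$ for some $\eta>0$.*

*Proof.* Combine Proposition 1 with Theorems 2 and 3. Use $g\equiv1$ for part 1 and $g(r)=r^{1/\alpha-1}$ for part 2.

For part 3, use $g(r)=2^{\eta r^{1/a}}$, where we may assume $\eta\le1/2$. The condition $S(r\,g(r))=O(r)$ is then equivalent to $S(n)=O(\log^an)$. The extra factor $\log N$ in Theorem 3 is absorbed by decreasing the constant in the exponent. ∎

**Remark.** Uniformity is essential, since parity is trivial for a protocol that knows $n$. It also matters that memory is measured over all executions. The symmetric schedule in the proof of Theorem 2 visits only $O(\log N)$ states. Lemma 5 shows that permitting such schedules on all large populations lets other schedules reach many more.

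## 5 Further Research

For the predicates of Corollary 1, we have determined the cost of linear symmetry up to constant factors, both in rules and in bits. We have not determined it in states: the answer lies between $\Omega(\sqrt n)$ and $O(n)$. The gap arises because Lemma 5 keeps a reserve for every rule. Can a small reserve for every state do the same job?

Theorem 1 shows that one constant fraction of $N$ is achievable for all predicates and alphabets. We made no attempt to optimize $1/200$, and it would be interesting to find the best constant.

Finally, our collector shares its state with many nodes at every moment, but its history is unique. Michail and Spirakis suggest local histories as another definition of a role. How much symmetry does memory buy under that definition?

## Appendix A: Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Let $Z$ be a support on which $p$ is not eventually constant. For any $m\ge1$, consider the inputs with support $Z$ and all nonzero coordinates at least $m$. They are connected by unit steps, and $p$ is not constant on them. Hence, for some $\sigma\in Z$, the set
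$$D=\{x:\mathrm{supp}(x)=Z,\ p(x)\ne p(x+e_\sigma)\}$$
contains points whose least nonzero coordinate is arbitrarily large.

The set $D$ is definable in Presburger arithmetic, so it is a finite union of sets $b+P^*$ [12]. One of these also contains such points. The sum $w$ of its periods is then positive on all of $Z$. The inputs $b+jw$, for $j\ge1$, satisfy Definition 3. ∎

*Proof of Lemma 1.* Suppose that $\mathcal B$ lists the rules $\tau_j:(a,b)\to(a_j,b_j)$, $1\le j\le D$, for the pair $(a,b)$. Introduce fresh states $\tau_j^L$ and $\tau_j^R$, with the outputs of $a$ and $b$ respectively. Replace the list by
$$
\begin{aligned}
(a,b)&\to(\tau_1^L,\tau_1^R),\\
(\tau_j^L,\tau_j^R)&\to(\tau_{j+1}^L,\tau_{j+1}^R)\quad\text{for }j<D,\\
(\tau_D^L,\tau_D^R)&\to(a,b),\\
(\tau_j^R,\tau_j^L)&\to(b_j,a_j)\quad\text{for }j\le D.
\end{aligned}
$$
Thus a pair walks through the list, and selects a rule by interacting in the opposite order. These $2D+1\le3D$ rules are deterministic.

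Project $\tau_j^L$ to $a$ and $\tau_j^R$ to $b$. Every execution of $\mathcal A$ projects to an execution of $\mathcal B$, possibly with idle steps. Hence $R_{\mathcal A}\le3R_{\mathcal B}$, and stable configurations of $\mathcal B$ are stable in $\mathcal A$.

The counts of $\tau_j^L$ and $\tau_j^R$ are always equal. So from any reachable configuration, all pending pairs can return to $(a,b)$. After that, any execution of $\mathcal B$ can be simulated. Therefore $\mathcal A$ stably computes $p$.

To simulate a bulk move, walk all its pairs through the list together and let them select the required rule together. Every state of these nodes is held by at least $k$ of them. The same is true of the remaining nodes by definition.

To simulate a hidden move, walk $k+1$ pairs to the required rule. At least $4k-2(k+1)\ge k$ nodes remain in every state on either side of that rule. One pair selects the rule, and its nodes join states that already have at least $k$ nodes. The other $k$ pairs continue together to the end of the list and return to $(a,b)$. The symmetry never falls below $k$. ∎
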